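# A State Space Block Must Store Every Token or Spend $\delta^{-(d+1)/2}$ Bits on Dynamic Token Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head can retrieve, among $V$ tokens, the one whose $d$-dimensional key best matches a query, provided that it wins by a margin $\delta$. Nishikawa and Suzuki state that a state space model (SSM) layer between two feed-forward networks can do the same with size $\mathrm{poly}(d,1/\delta,\log V)$. We determine the true cost, up to logarithmic factors, in every fixed dimension. Such a block needs either one channel per token, or $\delta^{-(d-1)/2}$ channels with a total dynamic range of $\delta^{-(d+1)/2}$ bits. Each alternative suffices. The lower bound holds for arbitrary filters in exact arithmetic, and it can far exceed the number of bits in the whole input. The stated size is therefore unattainable for $d\ge6$. We also determine the exact trade-off for deep networks with the same undamped filters. Depth helps on short inputs, but on long inputs it changes neither exponent.

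## 1 Introduction

Attention weights each token according to the input, whereas a convolutional SSM fixes its weights in advance. Nishikawa and Suzuki (2025) argued that token-wise feed-forward networks (FNNs) remove this difference. Their central tool is a selection lemma (their Section 3.3). It asserts that one FNN–convolution–FNN block returns the value attached to the best key, within error $\epsilon$, using
$$D=d^3\delta^{-2}\left(\log^2\epsilon^{-1}+\log^2V\right)\tag{1}$$
channels. The depth, the sparsity and the logarithm of the weight bound are likewise polynomial in $d,1/\delta,\log V$ and $\log\epsilon^{-1}$.

Two resources appear here: the number $D$ of channels, and the number $p$ of bits of dynamic range that the weights create in each channel. Counting arguments see only the product $Dp$. They also cannot give more than $O(Vd\log(d/\delta\epsilon))$, since that many bits describe the input accurately enough. We therefore ask:

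> *How many channels, and how much range, does an SSM need to select a token by its inner product with a query?*

Put
$$K=d/\delta,\qquad N=K^{(d-1)/2},\qquad\text{so that}\quad NK=K^{(d+1)/2}.$$
We show that the following conditions are necessary and sufficient, up to logarithmic factors and factors $2^{O(d)}$.

| Architecture | Condition |
|---|---|
| One block, sinusoidal or general filters | $D\ge V$, or both $D\ge N$ and $Dp\ge NK$ |
| Polylogarithmic depth, sinusoidal filters | $D\ge\min(V,N)$ and $Dp\ge\min(V,NK)$ |
| Polylogarithmic depth, general filters | $D\ge\min(V,N)$ |

Our contributions are as follows.

1. We prove that a block with somewhat fewer channels than tokens pays the full $NK$ bits, even if the input is much shorter than $NK$ (Section 3). The proof measures the volume of sums of curves.
2. We construct blocks that attain the whole trade-off, with a number of parameters nearly linear in $D$ (Section 3).
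3. We give matching lower and upper bounds for deep networks (Section 4).

**Other related works.** Lower bounds on the bits of a recurrent state were given by Jelassi et al. (2024), Arora et al. (2024) and Zubić et al. (2026). For streaming softmax attention, see Haris and Onak (2025) and Chen et al. (2026). These bounds are limited by the description length of the input. Wagstaff et al. (2022) used topology to bound the dimension of continuous sum pooling, and our channel bound is an argument of that standard kind.

Closest to our range bound is Opazo (2026), who amplifies kernel weight ratios along a chain of keys and obtains exponential feature rank on three Boolean tokens. That argument requires nonnegative kernels and an affine or fixed-degree polynomial readout. Ours allows signed encoders and any Lipschitz readout.

The exponent $(d-1)/2$ is classical in convex approximation. We use the nearest-point construction of Dudley (1974), known for coresets from Chan (2006). The backward decoding in Section 4 follows Ambainis et al. (2002); see also MacKay et al. (2018) on reversible networks.

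**Notations.** Throughout, $d,V\ge1$, $0<\delta\le1/8$ and $0<\epsilon\le1/2$. The letters $c,C$ denote positive absolute constants. We write $a\lessapprox b$ for $a\le C^d\log^C(Vd/\delta\epsilon)\,b$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $\odot$ is the coordinatewise product. Finally, $[n]=\{1,\dots,n\}$.

## 2 The Definition of the Networks and the Task

**(i) FNN layer.** An FNN is a ReLU network applied to each token separately. It has depth at most $L$, width at most $W$, and at most $S$ nonzero parameters, each bounded in absolute value by $B\ge1$. We call
$$p=L\log_2(2BW)$$
its *range*. An FNN $f$ satisfies $\|f(x)\|\le2^p\max(1,\|x\|)$, and its Lipschitz constant is less than $2^p$.

**(ii) Convolution layer.** For a sequence $X_1,\dots,X_{V+1}\in\mathbb R^D$, let
$$g(X)_t=\Big(X_t,\ \sum_{s=1}^tH_{t-s}\odot X_s\Big).$$
A *general* filter is any sequence with $\|H_t\|\le2B$. A *sinusoidal* filter has coordinates $a\cos(\omega t)+b\sin(\omega't)$ with $|a|,|b|\le B$. These are the filters of Nishikawa and Suzuki, with window $V$.

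Their channel-mixing matrix is absorbed into the preceding FNN, which at most doubles $p$. The component $X_t$ is the usual feed-through of an SSM. It only strengthens our lower bounds, and our one-block constructions use it only to read the query.

A network with $M$ blocks is $f_M\circ g_M\circ\cdots\circ f_1\circ g_1\circ f_0$. All arithmetic is exact.

**(iii) Selection task.** Token $t\in[V+1]$ contains $z_t=(k_t,v_t)\in[-1,1]^d\times[-1,1]$. The last token also contains a query $q\in[-1,1]^d$. An input is *valid* if some index $*$ satisfies
$$q^\top k_t\le q^\top k_*-\delta\qquad\text{for all }t\ne*.$$
A network *selects* if, on every valid input, its output at the last position is within $\epsilon$ of $v_*$. This is the task of the selection lemma, with scalar values. One softmax head with inverse temperature $\delta^{-1}\log(2V/\epsilon)$ solves it.

## 3 Selection with a Single Block

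### 3.1 The optimal trade-off

**Theorem 3.1.**

(a) *Every one-block network with general filters that selects satisfies $D\ge\min(V,c^dN)$. Moreover,*
$$D\gtrapprox V\qquad\text{or}\qquad Dp\gtrapprox NK.$$

(b) *Let $D_0,p_0\ge1$. Suppose that $D_0\ge V$, or that $D_0\ge N$ and $D_0p_0\ge NK$. Then some one-block network with sinusoidal filters selects, with*
$$D,W,S\lessapprox D_0,\qquad L\lessapprox1,\qquad p\lessapprox p_0.$$

The proof is in Appendix C. The trade-off is discontinuous. For example, take $d=3$ and $V=\delta^{-5/4}$, and ignore logarithms. With $V$ channels, $\delta^{-5/4}$ bits in total are enough. With $V^{0.99}$ channels, $\delta^{-2}$ bits are necessary.

**Corollary 3.2.** *The channel count (1) is insufficient for each fixed $d\ge6$ as $\delta\to0$, and for each fixed $\delta$ as $d\to\infty$, whatever the size of the FNNs. For $d\le5$ it is attainable up to logarithmic factors, with $D,S\lessapprox\delta^{-(d-1)/2}$, $L\lessapprox1$ and $\log B\lessapprox\delta^{-1}$.*

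*Proof.* Apply (a) with $V=\lceil N\rceil$ and $\epsilon=1/2$. Apply (b) with $D_0=N$ and $p_0=K$. ∎

The original argument multiplies $d$ one-dimensional kernel expansions. The product has exponentially many terms in $d$, but the subsequent estimates retain the one-dimensional count.

### 3.2 Compression forces a large range

Arrange about $NK$ keys in *levels*, so that each key beats all lower ones under some query. Place the key of level $j$ at position $t$, and move its value from $-1$ to $1$. Its contribution to the final state traces a curve $\gamma_{t,j}$. Correctness means that tokens of lower levels can never cancel this movement. The following proposition shows what that costs.

**Proposition 3.3.** *Let $\gamma_{t,j}:[0,1]\to[-1,1]^D$, for $t\in[V]$ and $j\in[T]$, be continuous with $\gamma_{t,j}(0)=0$. Let $0<\eta\le1$. Suppose that*
$$\Big\|\gamma_{t_0,j_0}(1)+\sum_{i=1}^r\big(\gamma_{t_i,j_i}(s_i)-\gamma_{t_i,j_i}(s_i')\big)\Big\|>\eta\tag{2}$$
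*whenever $r\ge0$, the positions $t_0,\dots,t_r$ are distinct, $j_1,\dots,j_r<j_0$, and $s_i,s_i'\in[0,1]$. If $V\ge21D\lceil\log_22D\rceil\lceil\log_2T\rceil$, then*
$$T\le4D\log_2(2T/\eta).$$

The proof is in Appendix B. If all levels fit in one input, each level doubles the volume of the reachable states. When $V\ll T$, positions have to be reused. Continuity permits this, because $D$ well-chosen curves already sweep out a large volume, so the other positions can be released. The difficulty is that curves at different positions may have unrelated shapes and scales. We handle it by cutting each curve where it first leaves a growing ellipsoid.

The proposition assumes nothing about ReLU networks. It applies to any sum of bounded, continuous, position-dependent features followed by a Lipschitz readout.

## 4 Selection with Deep Networks

We next ask which of these costs can be removed by stacking blocks.

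**Theorem 4.1.**

(a) *Every $M$-block network with general filters that selects satisfies $MD\ge\min(V,c^dN)$. If its filters are sinusoidal, then also*
$$M^2Dp\gtrapprox\min(V,NK).$$

(b) *Let $D_0,p_0\ge1$ satisfy $D_0\ge\min(V,N)$ and $D_0p_0\ge\min(V,NK)$. Then some network with sinusoidal filters selects, with*
$$M=O(\log2V),\quad D\lessapprox D_0,\quad W,S\lessapprox D_0^2,\quad L\lessapprox1,\quad p\lessapprox p_0.$$

(c) *With general filters, $M=O(\log 2V)$, $D\lessapprox\min(V,N)$ and $p\lessapprox1$ suffice.*

The proof is in Appendix D. Depth removes the discontinuity of Theorem 3.1. For $V\ge NK$, however, a single block is already optimal among sinusoidal networks of polylogarithmic depth.

The metric entropy bound in Nishikawa and Suzuki's estimation theory is at least of order $M^2Dp$. On such inputs, that bound is therefore $\gtrapprox NK$ for every one of their network classes that can select.

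## 5 Conclusion

We determined the number of channels and the range that SSMs need for query-dependent selection. They are governed by the exponents $(d-1)/2$ and $(d+1)/2$. A single block avoids these costs only by keeping essentially one channel per token.

**Limitations and future work.** Our bounds are worst-case and leave a factor $2^{O(d)}$. The range measures weight magnitudes or fixed-point bits; floating-point exponents can encode a large range compactly. The channel bound and Proposition 3.3 use real-valued values. They therefore do not decide the finite-vocabulary theorems that Nishikawa and Suzuki derive from their lemma, although those derivations no longer apply. The exact trade-off at each constant depth $M\ge2$ remains open for short inputs.

# Appendix

## A Auxiliary Lemmas

A *blank* is a token with key and value zero. We use two known results.

**Fact 1** (Banakh et al., 2018, Theorem 4). Let $\Gamma_1,\dots,\Gamma_D\subset\mathbb R^D$ be compact and connected, with $0,w_i\in\Gamma_i$. Then $\operatorname{vol}(\Gamma_1+\dots+\Gamma_D)\ge|\det(w_1,\dots,w_D)|$.

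**Fact 2** (Yarotsky, 2017). A ReLU network of size $O(\log(2/\xi))$ with bounded weights multiplies two numbers in $[-1,1]$ within error $\xi$.

The first two lemmas serve the lower bounds.

**Lemma A.1.** *There are integers $n\le T$ with $n\ge c^dN$ and $c^dNK\le T\le NK$, and vectors $k_j,q_j\in[-1,1]^d$ for $j\in[T]$, such that $q_j^\top k_j\ge\delta$ and*
$$q_j^\top k_i\le q_j^\top k_j-\delta\qquad\text{if }i<j,\text{ or if }i\ne j\text{ and }i,j\le n.$$

*Proof.* The set $\Omega=\{x:1/2\le|x_i|\le1\text{ for all }i\}$ has volume $1$. Its directions $u=x/|x|$ satisfy $\|u\|\le2/\sqrt d$. Let $\mathcal U$ be a maximal $\theta$-separated set of these directions, where $\theta=4/\sqrt K$.

The cylinders of length $2\sqrt d$ and radius $\theta\sqrt d$ around the directions in $\mathcal U$ cover $\Omega$. Each has volume at most $C^d\theta^{d-1}$. Hence $|\mathcal U|\ge c^dN$.

For $u\in\mathcal U$ and integers $0\le l\le K/8$, take the key $r_lu$ and the query $(\sqrt d/2)u$, where $r_l=\sqrt d/4+2l\delta/\sqrt d$. Both lie in the cube, and their inner product is at least $d/8\ge\delta$. Order the pairs by increasing $l$.

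A key of smaller radius loses by at least $(\sqrt d/2)(2\delta/\sqrt d)=\delta$. A different key of the same radius loses by at least $(d/8)\theta^2/2=\delta$. There are at least $|\mathcal U|K/8$ pairs. Keep at most the first $\lfloor NK\rfloor$, and let $n$ count the kept pairs with $l=0$. ∎

**Lemma A.2.** *An $M$-block network with general filters that selects has $MD\ge\min(V,n)$.*

*Proof.* Let $n'=\min(V,n)$. Place $(k_i,v_i)$ at position $i\le n'$, and blanks elsewhere. In each convolution at position $V+1$, consider the part of the sum that comes from earlier positions. These $MD$ numbers are continuous in $v\in[-1,1]^{n'}$ and independent of $q$. Together with the last token, they determine the output.

If $MD<n'$, the Borsuk–Ulam theorem gives a boundary point $v$ of the cube for which $v$ and $-v$ produce the same numbers. Choose $i$ with $|v_i|=1$. Under the query $q_i$, one of the two inputs has error at least $1$. ∎

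The remaining lemmas serve the constructions.

**Lemma A.3.** *There is a set $\mathcal P$ of at most $C^dN$ points on the sphere $|a|=2\sqrt d$ with the following property. Put $s_a(k)=9d-|a-k|^2\in[0,8d]$. For every valid input, some $a\in\mathcal P$ satisfies $s_a(k_t)\le s_a(k_*)-\delta$ for all $t\ne*$.*

*Proof.* Take a $\sqrt\delta$-net of the sphere. The ray from $k_*$ in the direction $u=q/|q|$ meets the sphere at $k_*+\tau u$, with $\tau\ge\sqrt d\ge|q|$. Choose $a=k_*+\tau u+e\in\mathcal P$ with $|e|^2\le\delta$. For $\Delta=k_t-k_*$,
$$s_a(k_*)-s_a(k_t)=|\Delta|^2-2e^\top\Delta-2\tau u^\top\Delta\ge-\delta+2\delta.\qquad∎$$

We call this point $a$ the *good site*.

**Lemma A.4.** *Let $0<\xi<1$. Suppose that, for a valid input, we are given $J$ pairs $y_i^-,y_i^+\in\mathbb R^{d+1}$ such that:*

1. *for every $i$, some $\bar z\in\operatorname{conv}\{z_t\}$ satisfies $y_i^--\xi\le\bar z\le y_i^++\xi$ coordinatewise;*
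2. *for some $i$, both $\|y_i^\pm-z_*\|\le\xi$.*

*Then an FNN computes $v_*$ within $O(Kd\xi)$ from these pairs and $q$. Its depth is $O(\log(2Jd/\xi))$, its size is $O(Jd\log(2Jd/\xi))$, and its weights are $O(K)$.*

*Proof.* Let $y_i$ be $y_i^+$ clipped to the cube, and let $\rho_i=\|y_i^+-y_i^-\|+\xi$. Then $y_i$ is within $\rho_i$ of the convex hull.

For $\theta\in\{0,1\}$, put $\lambda_\theta=(2q/\delta,\theta)$, so that $\|\lambda_\theta\|_1\le3K$. By the margin condition, $z_*$ maximizes $\lambda_\theta^\top z$ over the convex hull. Therefore
$$h_\theta:=\max_i\big(\lambda_\theta^\top y_i-3K\rho_i\big)\in\big[\lambda_\theta^\top z_*-12K\xi,\ \lambda_\theta^\top z_*\big].$$
The lower estimate uses the pair in condition 2, for which $\rho_i\le3\xi$. Output $h_1-h_0$, computing the maxima exactly and the products by Fact 2. ∎

**Lemma A.5.** *Let $R\ge1$ and $0<\xi<1/2$. There are FNNs of size $O(\log^C(R/\xi))$, with weights $e^{O(R)}$, that compute $e^x$ with relative error $\xi$ for $|x|\le R$, and $\log y$ with absolute error $\xi$ for $|\log y|\le R$.*

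*Proof.* For a bit $\beta$ and $0\le y\le Y$, we have $\beta y=\operatorname{ReLU}(y-Y(1-\beta))$. Hence, for any constant $\alpha>0$, the product
$$\alpha^\beta y=y+(\alpha-1)\beta y\tag{3}$$
is computed exactly with $O(1)$ units. By Taylor expansion and Fact 2, $\exp$ on $[0,1]$ and $\log$ on $[1,e]$ have approximations of the required size.

Suppose first that $x\in[0,2R+1]$ is at distance at least $1/8$ from the integers. Read the binary digits $\beta_i$ of $\lfloor x\rfloor$ from the top, each time comparing the remainder with $2^i$ by a ramp and subtracting $2^i\beta_i$. Exponentiate the fractional part, and multiply by the factors $e^{2^i\beta_i}$ using (3).

If $\log y$ satisfies the same condition, compare $y$ with $e^{2^i}$ and multiply it by $e^{-2^i\beta_i}$, again from the top. This leaves a number in $[1,e]$, whose logarithm we add to $\sum_i2^i\beta_i$.

In general, shift $x$, or $\log y$, by each of $R$, $R+1/3$ and $R+2/3$. At least two shifts satisfy the condition. Run three copies, undo the shifts, and take the median, a device of Lu et al. (2021). ∎

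## B Proof of Proposition 3.3

An *arc* is either an initial piece $\gamma_{t,j}([0,s])$, which has position $t$, level $j$ and endpoint $\gamma_{t,j}(s)$, or one of the $D$ *noise arcs* $[0,\eta e_i]$, which has endpoint $\eta e_i$.

**Disjoint translates.** Let $\mathcal B$ be a Minkowski sum of distinct noise arcs and of arcs with distinct positions and levels at most $j$. Let $t_1,\dots,t_m$ be further distinct positions, and put $u_a=\gamma_{t_a,j+a}(1)$. Then
$$\text{the }2^m\text{ sets }\ \mathcal B+\sum_{a=1}^m\sigma_au_a,\quad\sigma\in\{0,1\}^m,\ \text{ are pairwise disjoint.}\tag{4}$$
Indeed, suppose that the sets for $\sigma\ne\sigma'$ meet, and let $a$ be the last index where they differ. Subtract the two representations of a common point. Terms after $a$ cancel, and the noise arcs contribute a vector of norm at most $\eta$. This contradicts (2) with $(t_0,j_0)=(t_a,j+a)$.

If $T\le V$, apply (4) with $\mathcal B=[0,\eta]^D$, $j=0$ and $m=T$. It gives $2^T\eta^D\le(2T+1)^D$, which suffices. From now on assume $T>V$, and set
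$$\ell=\lceil\log_2T\rceil,\qquad m=7D\ell\lceil\log_22D\rceil.$$
Then $3m\le V<T$.

**A growing ellipsoid.** We begin with the noise arcs and create new arcs in $\lfloor T/m\rfloor$ phases, $m$ arcs per phase. The phases use consecutive groups of $m$ levels. At each moment, let
$$A=\sum ww^\top,\qquad E=\{x:x^\top A^{-1}x\le1\},$$
where the sum is over the endpoints of all arcs so far, including the noise arcs. The ellipsoid $E$ only grows. We will ensure that every arc lies in $E$, and that each new arc doubles $\det A$.

**Releasing positions.** To *thin* a family of arcs, keep a subfamily whose endpoints form a basis of maximal volume for their span. At most $D$ arcs remain. By Cramer's rule, every endpoint of the family is a combination of the kept endpoints with coefficients of $\ell_1$-norm at most $D$. This is a barycentric spanner (Awerbuch and Kleinberg, 2004).

We thin on the schedule of Bentley and Saxe (1980). At the end of a phase, thin its $m$ arcs into a *bag* of rank $1$. Whenever two bags have the same rank $i$, replace them by their thinned union, of rank $i+1$. A bag of rank $i$ represents $2^{i-1}$ phases, so all ranks are at most $\ell$. Thus the bags contain at most $D\ell\le m$ arcs.

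Call an arc *active* if it is a noise arc, lies in a bag, or was created in the current phase. New arcs will avoid the positions of active arcs, so these positions remain distinct. At most $2m$ positions are occupied at any time.

**One phase.** Suppose that the earlier phases used levels at most $j$, and let $A_0$ be the current matrix. Every endpoint so far is a combination of active endpoints with coefficients of $\ell_1$-norm at most $D^\ell$.

Choose $D$ active arcs whose endpoint matrix $Q$ has the largest absolute determinant. The matrix is invertible because the noise arcs are active. Every endpoint so far equals $Qx$ for some $|x|\le D^{\ell+1}$, and there are at most $2T$ endpoints. Hence
$$A_0\preceq2TD^{2\ell+2}QQ^\top.$$
Let $\mathcal B$ be the Minkowski sum of the chosen arcs, fixed throughout the phase. Then $\mathcal B\subset DE$, and Fact 1 gives
$$\operatorname{vol}\mathcal B\ge|\det Q|\ge\big(2TD^{2\ell+2}\big)^{-D/2}\sqrt{\det A_0}.\tag{5}$$

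To create an arc, choose $m$ unoccupied positions $t_1,\dots,t_m$ and put $u_a=\gamma_{t_a,j+a}(1)$. We claim that some $u_a$ lies outside the current $E$. Otherwise, all the translates in (4) lie in $(D+m)E\subset TE$. During the phase we have $\det A\le2^m\det A_0$, so
$$2^m\operatorname{vol}\mathcal B\le(2T)^D\,2^{m/2}\sqrt{\det A_0}.$$
Together with (5), this gives $2^m\le(8T^3D^{2\ell+2})^D$. Thus $m\le6D\ell\log_22D$, contrary to the choice of $m$.

Take $a$ with $u_a\notin E$, and stop $\gamma_{t_a,j+a}$ when it first meets the boundary of $E$. This is the new arc. It lies in $E$, and its endpoint satisfies $w^\top A^{-1}w=1$, so $\det(A+ww^\top)=2\det A$. Perform this step $m$ times, always with the same $\mathcal B$ and the same levels $j+1,\dots,j+m$.

**Finishing the proof.** We have created between $T/2$ and $T$ arcs, so $\det A\ge2^{T/2}\eta^{2D}$. Every endpoint lies in $[-1,1]^D$, so $\operatorname{tr}A\le2DT$ and $\det A\le(2T)^D$. Comparing the two bounds gives
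$$T\le2D\log_2(2T/\eta^2)\le4D\log_2(2T/\eta).\qquad∎$$

## C Proof of Theorem 3.1

### C.1 The lower bound

The channel bound is Lemma A.2. For the second claim, take the pairs of Lemma A.1 and define
$$\gamma_{t,j}(s)=2^{-2p-1}\,H_{V+1-t}\odot\big(f_0(k_j,2s-1)-f_0(k_j,-1)\big).$$
Since $2B\le2^p$, these curves lie in $[-1,1]^D$.

Given the data in (2), form two inputs. Both have key $k_{j_i}$ at position $t_i$, blanks elsewhere, and query $q_{j_0}$. The first has value $1$ at $t_0$ and values $2s_i-1$ at the other $t_i$. The second has values $-1$ and $2s_i'-1$.

Both inputs are valid with winner $t_0$, so their outputs differ by at least $2-2\epsilon\ge1$. Their last tokens agree, so their final convolution sums differ by more than $2^{-p}$. This is (2) with $\eta=2^{-3p-1}$. Proposition 3.3 now gives
$$V<21D\lceil\log_22D\rceil\lceil\log_2T\rceil\qquad\text{or}\qquad T\le4D(3p+2+\log_2T).$$
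The first inequality implies $D\gtrapprox V$, and the second implies $Dp\gtrapprox NK$. ∎

### C.2 The construction

Let $\xi=c\epsilon/(Kd)$ with $c$ sufficiently small. By Lemma A.4, it suffices to produce pairs that satisfy its two conditions with error $O(\xi)$.

**The case $D_0\ge V$.** Choose a power of two $P$ with $V+1\le P<2(V+1)$. Apply the filters $\cos(2\pi lt/P)$ and $\sin(2\pi lt/P)$, for $0\le l<P$, to each coordinate of $z_t$. At the last position, they give the discrete Fourier transform of the reversed input. The inverse fast Fourier transform recovers every $z_t$, using depth $O(\log P)$ and $O(dP\log P)$ weights. Take $y_t^\pm=z_t$.

**The case $N\le D_0<V$ and $D_0p_0\ge NK$.** Put
$$\kappa=\delta^{-1}\log(V/\xi),\qquad G=\lceil D_0/N\rceil,\qquad r=\lceil8d\kappa/G\rceil.$$
Then $r\lessapprox p_0$. For each $a\in\mathcal P$ and $g\in\{0,\dots,G-1\}$, let $x_t$ be $\kappa s_a(k_t)-gr$ clipped to $[-\kappa\delta,r]$. With the constant filter $H_t=1$, accumulate
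$$Z=\sum_te^{x_t},\qquad Z_i^\pm=\sum_te^{x_t\pm z_{t,i}}\quad(i\in[d+1]).$$
Define a pair $y^\pm$ by its coordinates $\pm(\log Z_i^\pm-\log Z)$.

Let $\pi_t=e^{x_t}/Z$. Jensen's inequality gives $y^-\le\sum_t\pi_tz_t\le y^+$, which is condition 1.

For condition 2, take the good site $a$ and a $g$ with $\kappa s_a(k_*)-gr\in[0,r]$. Then $x_t\le x_*-\kappa\delta$ for all $t\ne*$, also after clipping. Hence $1-\pi_*\le Ve^{-\kappa\delta}=\xi$, and $\|y^\pm-z_*\|=O(\xi)$.

The network $f_0$ computes each exponent within $\xi$ by Fact 2. It then exponentiates by Lemma A.5, with $R=r+\kappa\delta+\log(V+1)+3$. All summands are positive, so each channel has relative error $O(\xi)$. The network $f_1$ takes logarithms by the same lemma, which gives the pairs within $O(\xi)$.

There are $(2d+3)|\mathcal P|G\lessapprox D_0$ channels, besides those that carry $q$. Each needs $\lessapprox1$ parameters. Moreover, $L\lessapprox1$ and $\log B\lessapprox r$, so $p\lessapprox p_0$. ∎

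## D Proof of Theorem 4.1

### D.1 The lower bound

The channel bound is again Lemma A.2. Suppose that the filters are sinusoidal. Let $X^m$ be the input of $g_m$, and let $X^{M+1}$ be the output of the network. The convolution in $g_m$ is a real-linear function, of norm at most $2B$, of a state $h_t^m\in\mathbb C^{2D}$ with
$$h_t^m=U_mh_{t-1}^m+(X_t^m,X_t^m),\qquad h^m_0=0,$$
where $U_m$ is diagonal and unitary. Put $\Lambda=2^{2p}$ and $G=(2V\Lambda)^M$. Induction on $m$ gives $\|h_t^m\|\le(2V\Lambda)^m\le G$.

**Comparing two runs.** Suppose that two inputs agree after position $j\in[V]$. Write $\Delta$ for differences between the runs, and put
$$e_t=\max_m\|\Delta h_t^m\|,\qquad x_m=\max_{t>j}\|\Delta X_t^m\|.$$
Fix any $\tau\ge j$. Since $U_m$ preserves the norm, $\|\Delta h_t^m\|$ changes by at most $x_m$ in each step after $j$, in either direction of time. Therefore
$$\max_{t\ge j}\|\Delta h_t^m\|\le e_\tau+Vx_m,\qquad x_{m+1}\le\Lambda(e_\tau+Vx_m),\qquad x_1=0.$$
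By induction, $e_\tau+Vx_m\le(2V\Lambda)^{m-1}e_\tau$. In particular,
$$e_t\le Ge_\tau\quad(t\ge j),\qquad x_{M+1}\le Ge_\tau.\tag{6}$$

**Packing the final states.** Let $T'=\min(V,T)$. For $\sigma\in\{\pm1\}^{T'}$, place $(k_i,\sigma_i)$ at position $i\le T'$, followed by blanks, with query $0$. Take $\sigma\ne\sigma'$, and let $j$ be their last difference. By (6), $e_j\le Ge_{V+1}$.

Now replace all tokens after $j$ by blanks, and use the query $q_j$. The states at time $j$ do not change. Both new inputs are valid, and their outputs differ by at least $1$. By (6), $1\le Ge_j$.

Thus the $2^{T'}$ original final states are $G^{-2}$-separated in a ball of radius $G$ in real dimension $4DM$. A volume comparison gives
$$T'\le4DM\log_2(1+2G^3)=O\big(M^2D(p+\log 2V)\big).\qquad∎$$

### D.2 The constructions

Keep $\xi$ as in Appendix C.2. For $z=(k,v)$, let $\mu(z)$ have the coordinates
$$\mu_{a,i,\theta}(z)=2s_a(k)/\delta+1+\theta z_i,\qquad a\in\mathcal P,\ i\in[d+1],\ \theta\in\{-1,0,1\}.$$
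They lie in $[0,Y]$, where $Y=16K+2$. Let $\bar\mu$ be the coordinatewise maximum of $\mu(z_t)$ over all $t$. For each $a$, define a pair $y^\pm$ by its coordinates $\pm(\bar\mu_{a,i,\pm1}-\bar\mu_{a,i,0})$.

Any token that maximizes $s_a$ lies between $y^-$ and $y^+$. At the good site, $y^-=y^+=z_*$. By Lemma A.4, it is therefore enough to compute $\bar\mu$ within $O(\xi)$.

**Proof of (c).** If $V\le N$, use Theorem 3.1. Otherwise, let $f_0$ compute $\mu$ within $\xi$. Block $m$ delays its input by $2^{m-1}$ positions and takes the maximum with the current input. Since $\mu\ge0$, the zero padding is harmless. After $\lceil\log_2(V+1)\rceil$ blocks, the last position holds $\bar\mu$ within $\xi$. ∎

**Proof of (b).** Theorem 3.1 covers $D_0\ge V$. If $D_0<V$, then $D_0\ge N$, and that theorem also covers $D_0p_0\ge NK$. In the remaining case, $N\le D_0<V\le D_0p_0$.

Choose a power of two $b\in[D_0,2D_0)$. Divide the positions into $J=O(p_0)$ consecutive intervals of length $b$, the last possibly shorter. Merge adjacent intervals in pairs to obtain a tree with $O(\log2J)$ tiers. We compute the maximum of $\mu$ over each interval at its last position, using one block per tier. All filters are constant.

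A preliminary block sums ones to compute the position $t$. The binary digits of $t-1$ are then available exactly, as in Lemma A.5. They determine the index of each interval containing $t$, the place of $t$ in it, and whether it ends at $t$. The feed-through carries $t$, the current token and $q$.

The bottom tier has $b$ slots, each holding a vector $z+\mathbf 1$. Every other tier has two slots, each holding a vector of maxima. For the $i$-th interval of a tier, each child writes $\Theta^i$ times its data into its own slot, at the child's last position. It writes zero at other positions. Data are clipped to $[0,Y]$ before being written.

At the end of the $i$-th interval, multiply the slots by $\Theta^{-i}$. Earlier writes then contribute at most
$$Y\sum_{l\ge1}\Theta^{-l}=\frac{Y}{\Theta-1}.$$
The gating and both multiplications are exact, by (3) applied to the digits of $i$.

In the bottom tier, clip the recovered tokens to the cube, evaluate $\mu$ on them within $\xi$, and take the maximum. If the last interval is short, its last token also fills the unused slots. In higher tiers, take the maximum of the two slots. A missing child reads as zero up to the same error, which is harmless because $\mu\ge0$.

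Maxima are $1$-Lipschitz, and $\mu$ is $O(K)$-Lipschitz on the cube. Hence $\Theta=CK^2\log(2V)/\xi$ makes the total error $O(\xi)$. Finally,
$$D\lessapprox b+N,\qquad W,S\lessapprox bN,\qquad L\lessapprox1,\qquad\log B\lessapprox J\log\Theta\lessapprox p_0,$$
which are the claimed bounds. ∎
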